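# Prosumers in Multi-Period Markets: Tame Deterministic Mechanisms with Fewer Bids than Periods Guarantee No Share of the Gains from Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar-parameterized bidding lets a prosumer buy or sell one good by submitting one number. We ask how far this extends to markets with $T\ge2$ periods, where concave utilities may couple the periods. We consider deterministic mechanisms that are tame, that is, definable in an o-minimal structure. These include all rules written with finitely many arithmetic operations, exponentials, logarithms and case distinctions. Suppose every prosumer submits fewer than $T$ numbers. We prove that for every $\alpha>0$, some market has either no pure Nash equilibrium or one that attains less than a fraction $\alpha$ of the optimal gains from trade. This holds for any number of prosumers, for arbitrary payments, and for smooth utilities with nearly identical marginal values. With $T$ numbers each, a known mechanism makes every pure equilibrium efficient. The collapse is not caused by an inability to describe good allocations: with $k<T$ numbers each, the optimal guarantee at the *best* equilibrium tends to $k/T$ as the market grows.

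## I. Introduction

Mechanisms for dividing a resource among selfish agents are judged by the welfare of their equilibria and by the size of their bids. For a single resource, the two goals are largely compatible. Proportional allocation asks for one number per agent and loses at most 25% of the welfare [2]. Vickrey–Clarke–Groves (VCG) payments, applied to scalar-parameterized surrogate utilities, support efficient equilibria [3], [4]. In one-sided markets, scalar bids and a uniform price can come arbitrarily close to full efficiency [5].

### A. Bidding strategy: scalar-parameterized functions

Scalar-parameterized supply functions were studied in [6] and extended to two-sided markets in [7], in both cases with bounds on the welfare loss. Alawad, Zaman, Alshehri and Başar [1] merged a prosumer's supply and demand into the single bid $d_{min}+\theta_i/p$, so that it has one decision variable and one payoff. They left two questions open: bounding the welfare loss, and letting a prosumer choose its supply and its demand separately. Naveen and Sundaresan [8] showed that one particular double auction loses all welfare under strategic bidding, and asked how many signals efficiency requires.

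### B. Size of bids: exact and approximate efficiency

The classical lower bounds concern exact efficiency. Under regularity conditions, verifying an efficient allocation of $T$ goods and money among $N$ agents takes $NT$ numbers [9], [10]. Nash implementation of competitive allocations takes slightly more [11]. These results leave open the possibility that $T-1$ numbers per agent lose only a small part of the welfare.

Lower bounds for approximation were developed in [12] for combinatorial allocation, and [13] converted communication lower bounds into bounds on equilibrium welfare. For a large class of choice rules, [14] showed that Nash implementation needs essentially the same total message space as verification by honest agents. In Bayesian settings, [15] showed that limited expressiveness can be very costly for suitable priors. We know of no earlier result that determines the approximate equilibrium guarantee of divisible-good markets below the classical dimension.

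### C. Design objectives and prosumer duality

Supply and demand are separate decisions when the good sold differs from the good bought, as for a household that exports at noon and imports in the evening. Combining this form of duality with the single decision variable of [1] means trading $T=2$ goods with $k=1$ number.

We treat all $k$ and all $T\ge2$, for tame deterministic mechanisms and pure equilibria. The fraction of the gains from trade that can be guaranteed at all equilibria is exactly $0$ if $k<T$, and exactly $1$ if $k\ge T$. The first statement is our main result. It cannot follow from a communication bound alone, because honest prosumers can verify a fraction close to $k/T$ in large markets.

The proof uses two known ideas: Maskin's monotonic transformations [16] and the exchange of agents between markets [9], [12]. The new step is that a prosumer with fewer than $T$ numbers can hide a large gain in a direction that none of its deviations reaches. This forces the mechanism to serve every such prosumer, and the bids are too few to do so.

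Section II defines the model. Section III determines what small bids can express at competitive prices. Section IV gives the main result, Section V illustrates it, and Section VI concludes.

## II. Bidding Mechanisms and Market Model

There are $N\ge2$ prosumers and $T\ge2$ periods. The vector $q_i\in\mathbb R^T$ lists the net purchases of prosumer $i$, whose supply capacity in each period is $s>0$. An allocation $q$ is *feasible* if $\sum_iq_i=0$ and each $q_i$ lies in
$$\mathcal X=[-s,(N-1)s]^T .$$
The upper limit already follows from balance and the capacities of the others. We write $|\cdot|$ for the Euclidean norm and put $n=N-1$.

**Assumption 1.** Each utility $S_i$ is twice continuously differentiable and strictly concave, with positive partial derivatives on $\mathcal X$.

A *market* is a list of $N$ such utilities. Its *gains from trade* are
$$G(q)=\sum_{i=1}^N\big(S_i(q_i)-S_i(0)\big),\qquad G^*=\max_{q\text{ feasible}}G(q).$$
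The welfare loss studied in [1] is $G^*-G(q)$. We compare it with $G^*$, because welfare itself depends on arbitrary additive constants.

A *mechanism* consists of a set $\Theta\subseteq\mathbb R^{k_1}\times\dots\times\mathbb R^{k_N}$ of bid profiles, trades $q_i(\theta)$ that sum to zero, and payments $t_i(\theta)$. The payoff of prosumer $i$ is
$$\pi_i(\theta)=S_i(q_i(\theta))-S_i(0)-t_i(\theta).$$
A *deviation* by $i$ is a change of its bid that keeps the profile in $\Theta$ and its own trade in $\mathcal X$. A profile is an *equilibrium* if its allocation is feasible and no deviation raises the deviator's payoff.

A mechanism *guarantees* $\alpha$ on a class of markets if every market in the class with $G^*>0$ has an equilibrium, and all its equilibria satisfy $G\ge\alpha G^*$. We do not require uniform prices, budget balance or voluntary participation.

Some regularity is necessary, since a space-filling curve packs $T$ numbers into one.

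**Assumption 2 (tameness).** The set $\Theta$ and the maps $q$ and $t$ are definable in an o-minimal expansion of the real field.

This covers all semialgebraic mechanisms, including that of [1]. By [17], it also covers formulas that use $\exp$ and $\log$. Discontinuities and finitely many discrete choices are allowed. Tame geometry has been used in game theory at least since [18]. We need three standard facts [19, Chs. 1, 4, 6].

- **(F1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- **(F2)** Definable sets have a dimension, which is the usual one for manifolds and behaves as usual under finite unions and products. Definable maps do not increase it. A definable subset of $\mathbb R^d$ of dimension less than $d$ is nowhere dense.
- **(F3)** A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.

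For definable $Y\subseteq(0,\infty)\times\mathbb R^d$, put $\lim Y=\{y:(0,y)\in\overline Y\}$. With $\dim\emptyset=-\infty$, (F3) gives
$$\dim(\lim Y)\le\dim Y-1. \tag{1}$$

## III. Competitive Prices and the Best Equilibrium

We first measure what small bids can express, ignoring the possibility of bad equilibria. Let $q^*$ be the efficient allocation. The Karush–Kuhn–Tucker conditions give competitive prices $\mu$ such that each $q_i^*$ maximizes $S_i(x)-\mu\cdot x$ on $\mathcal X$. These prices are positive, since in every period some prosumer is below its upper limit.

**Theorem 1.** *Let $1\le k<T$ and $j=\lfloor k(N-1)/T\rfloor$, and consider markets satisfying Assumption 1.*

*(i) If $j>T$, there is a semialgebraic mechanism with $k$ numbers per prosumer and a uniform price in each period that has the following property. Every market has an equilibrium at the prices $\mu$, with nonnegative payoffs and*
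$$G\ge\frac{j-T}{N}\,G^* .$$

*(ii) For every tame mechanism with $k$ numbers per prosumer and every $\delta>0$, there is a market with $G^*>0$ in which every feasible outcome satisfies*
$$G\le\Big(\frac{\lfloor kN/T\rfloor}{N-1}+\delta\Big)G^* .$$

Appendix A contains the proof. Both bounds tend to $k/T$ as $N\to\infty$.

Honest prosumers can also *verify* the outcome in (i). Announce the $Tj$ numbers that describe it, a money unit $g$, and integers $a_i,b_i\in\{0,\dots,M\}$. Prosumer $i$ checks that its payoff is at least $a_ig$, and that no trade at the announced prices would give it more than $b_ig$. If all checks pass, then $G\ge g\sum_ia_i$ and $G^*\le g\sum_ib_i$.

Taking $g=G^*/M$ and rounding certifies the ratio $(j-T)/N-O(N/M)$. The certificate has $Tj+1\le kN$ real numbers and a finite label. We show next that no positive part of this guarantee survives when the checks must be carried out through deviations.

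## IV. Strategic Prosumers and Nash Equilibrium

The lower bound holds on a small class of markets. Fix a reference utility $S^0$ satisfying Assumption 1, and a number $\eta>0$ smaller than all its partial derivatives on $\mathcal X$. Let
$$\mathcal U=\{S^0+f:\ f\text{ is concave and }C^2,\ |\nabla f|\le\eta\text{ on }\mathcal X\}.$$
These utilities satisfy Assumption 1 and are at least as curved as $S^0$. We study the consequences of the following hypothesis.

**(H)** The mechanism and $S^0$ are definable in a common o-minimal expansion of the real field, and the mechanism guarantees some $\alpha>0$ on markets with utilities in $\mathcal U$.

For any tame mechanism, every semialgebraic $S^0$ meets the definability condition.

Put $B(x)=S^0(0)+\nabla S^0(0)\cdot x-S^0(x)$. Choose $\gamma$ with $0\le B(x)\le\gamma|x|^2$ on $\mathcal X$, and set
$$K=2+2\gamma+2n/\alpha. \tag{2}$$

We need a smooth minimum. Let $\chi(z)=\frac3{32}+3z^2-8z^4$ for $|z|\le\frac14$, and $\chi(z)=|z|$ otherwise. This function is convex and $C^2$, and $\chi(z)\ge|z|$. Define
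$$a\wedge_\epsilon b=\frac{a+b}{2}-\epsilon^2\chi\Big(\frac{a-b}{2\epsilon^2}\Big).$$
The operation is concave and $C^2$, with nonnegative partial derivatives that sum to one. Moreover,
$$a\wedge_\epsilon b\le\min(a,b),\quad\text{with equality if }|a-b|\ge\epsilon^2/2. \tag{3}$$

A *test market* is specified by a price shift $p\in\mathbb R^T$ with $|p|<\eta/2$, unit vectors $u_1,\dots,u_n$, and numbers $0<\epsilon<\kappa<\min(\eta/4,s,1/2)$. For $i\le n$, put
$$c_i(x)=\kappa\Big(u_i\cdot x-(1-\kappa)\sqrt{|x|^2+\epsilon^4}\Big),\qquad h_i=c_i\wedge_\epsilon\epsilon^2 .$$
With $h_N=0$, the utilities are
$$S_i(x)=S^0(x)+p\cdot x+h_i(x). \tag{4}$$
Thus prosumer $i\le n$ has a small extra value, quickly saturated, for trades whose profile over time is close to $u_i$.

Each $h_i$ is concave with $|\nabla h_i|\le2\kappa$, so $S_i\in\mathcal U$. For $i\le n$ we have $h_i=c_i$ near the origin, so $-\epsilon^2<h_i(0)<0$ and $\nabla h_i(0)=\kappa u_i$. A small transfer along $u_1$ from prosumer $N$ to prosumer $1$ shows that $G^*>0$. The common linear terms cancel on feasible allocations, which gives
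$$G(q)\le\sum_{i\le n}\big(h_i(q_i)+\epsilon^2\big)\le2n\epsilon^2. \tag{5}$$

Our first lemma says that a prosumer with a small bid cannot be left out, however weak the guarantee is.

**Lemma 1.** *Assume (H). Fix $p,u,\kappa$, and let $\epsilon\mapsto\theta^\epsilon$ be a definable selection of equilibria of the test markets. If $i\le n$ and $k_i<T$, then for all sufficiently small $\epsilon$,*
$$u_i\cdot q_i(\theta^\epsilon)>(1-2\kappa)\,|q_i(\theta^\epsilon)|. \tag{6}$$

Appendix B contains the proof. If (6) fails, we raise the prosumer's saturation level inside a thin ellipsoid that its deviations miss. The equilibrium survives, while the optimal gains become far larger than the attained gains.

This construction alone does not finish the argument. A smooth prosumer who receives its efficient trade can expose any wrong marginal price by moving along the coordinate axes, and one number can encode all those moves. We therefore also count what the whole bid profile must reveal.

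**Lemma 2.** *Assume (H). If one bid profile is an equilibrium of two test markets with the same $\kappa$ and with shifts $p$ and $p'$, then $|p-p'|\le K\kappa$.*

Appendix C contains the proof. Together, the lemmas yield the main result.

**Theorem 2.** *Let $N\ge2$ and $T\ge2$, and assume (H). If $\mathcal L$ is a set of at most $N-1$ prosumers, each with $k_i<T$, then*
$$\sum_{i=1}^Nk_i\ \ge\ T+(T-1)|\mathcal L|. \tag{7}$$
*In particular, (H) is impossible when all $k_i<T$. Hence a tame mechanism with fewer than $T$ numbers per prosumer guarantees no $\alpha>0$ on markets satisfying Assumption 1.*

Appendix D contains the proof. For a mechanism that always has a unique equilibrium, which is the goal in [1], that equilibrium captures an arbitrarily small share of the gains in some markets, or no gain at all.

Lower bounds on curvature, such as Assumption 2 of [1], do not help. Indeed, if $S^0$ satisfies a strict lower bound on the ratio of curvature to marginal utility, so does every member of $\mathcal U$ for small $\eta$.

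The threshold $k=T$ is exact. The next statement is the surrogate-utility VCG construction of [3], [4] with quadratic surrogates. We include it only to show sharpness.

**Proposition 1.** *Fix $b>0$. Let each prosumer submit $\theta_i\in\mathbb R^T$, and set*
$$\bar\theta=\frac1N\sum_i\theta_i,\qquad q_i=b(\theta_i-\bar\theta),\qquad t_i=\bar\theta\cdot q_i-\frac{|q_i|^2}{2bn}.$$
*Under Assumption 1, an equilibrium exists, and every equilibrium is efficient with nonnegative payoffs. The equilibrium deficit tends to zero as $b\to\infty$, uniformly over markets.*

Appendix E contains the short verification. Composing this mechanism with a continuous surjection $\mathbb R\to\mathbb R^T$ shows that tameness cannot be replaced by continuity in Theorem 2.

## V. Case Study

Take two periods, and let the reference utility be the sum of two exponential utilities of the kind used in [1]:
$$S^0(x)=-e^{-\beta x_1/(5d_{min})}-e^{-\beta x_2/(5d_{min})},\qquad\beta>0 .$$

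The direct extension of the bid in [1] is $d_{min}+\theta_i/p_\tau$ in period $\tau$. Both periods then clear at the same price, and each prosumer trades equal amounts in them. Give prosumer 1 the utility $S^0(x)+\frac\eta2(x_2-x_1)$, so that it wishes to sell early and buy late. Give everyone else $S^0$. Then $G^*>0$. On the available trades, however, all prosumers have the same concave utility, so $G\le0$.

One might hope to repair this with a different bid curve, time-varying parameters or side payments. Theorem 2 shows that no scalar-bid rule built from arithmetic, exponentials, logarithms and case distinctions has a positive guarantee, even on markets close to this one.

The table lists the optimal guarantees of tame mechanisms under Assumption 1. Its entries come from Theorems 1 and 2 and Proposition 1, with intervals rounded outward.

| Periods $T$ | Numbers per bid $k$ | Prosumers $N$ | At the best equilibrium | At all equilibria |
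|---|---|---|---|---|
| 2 | 1 | 11 | 27.2%–50% | 0 |
| 2 | 1 | 1,001 | 49.7%–50% | 0 |
| 24 | 1 | 10,000 | 3.9%–4.2% | 0 |
| 24 | 23 | 10,000 | 95.5%–95.9% | 0 |
| 24 | 24 | any | 100% | 100% |

A participant with a richer bid, such as an aggregator, cannot cheaply restore the guarantee. Suppose $L$ households each submit one number in a 24-period market with one further participant. By (7), any positive guarantee requires that participant to submit at least $22L+24$ numbers.

## VI. Conclusion and Future Directions

For tame deterministic mechanisms with equal bid sizes, the optimal guarantee over all pure equilibria jumps from zero to one at $T$ numbers per prosumer. The single-variable approach of [1] therefore cannot be extended, within this class and with a positive guarantee, to prosumers who sell one good and buy another.

The hard utilities couple the periods and have no common upper bound on curvature. It remains to determine the guarantees for separable utilities and for utilities with bounded condition number. Theorem 2 also does not cover randomized mechanisms or mechanisms that rely on mixed equilibria.

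## Appendix A: Proof of Theorem 1

**Part (i).** Put $g_i=S_i(q_i^*)-S_i(0)-\mu\cdot q_i^*$. Then $g_i\ge0$ and $\sum_ig_i=G^*$. We use the usual Shapley–Folkman type of rounding. Maximize $\sum_i\lambda_ig_i$ subject to
$$\lambda\in[0,1]^N,\qquad\sum_i\lambda_iq_i^*=0,\qquad\sum_i\lambda_i\le j-T .$$
The constant vector with entries $(j-T)/N$ is feasible, so the optimum is at least $(j-T)G^*/N$.

An optimal vertex has at most $T+1$ fractional entries. If it has any, at most $j-T-1$ entries equal one. If it has none, at most $j-T$ entries equal one. In both cases at most $j$ entries are nonzero. The allocation $q_i=\lambda_iq_i^*$ is feasible. By concavity, it gives prosumer $i$ a payoff of at least $\lambda_ig_i\ge0$ at the prices $\mu$. These payoffs sum to $G(q)$.

Now read each bid as a pair $(J_i,z_i)$, where $J_i$ is a set of $j$ prosumers and $z_i\in\mathbb R^k$. There is a semialgebraic surjection from $\mathbb R^k$ onto these pairs, obtained by giving each possible set its own interval in the first coordinate.

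Suppose all prosumers name the same set $J$ and $\sum_iz_i=0$. The first $Tj\le k(N-1)$ coordinates of $(z_1,\dots,z_{N-1})$ then specify a price vector and the trades of $j-1$ members of $J$. The last member balances the market, and the others do not trade. This outcome is executed if it is feasible and the prices are positive. In every other case there is no trade and no payment.

The outcome $(\mu,q)$ can be encoded in this way. A unilateral change of a pair breaks either the agreement or the zero sum, and so gives payoff zero. The encoding is therefore an equilibrium.

The rest of the proof, and the proof of Lemma 1, use the following construction.

**Lemma 3.** *Let $C\subseteq\mathbb R^T$ be an open cone, $v\in C$ a unit vector, $r>0$ and $0<\delta<1$. There is a smooth, strictly concave, globally Lipschitz function $\psi$ with $\psi(0)=0$ and $\max\psi=\psi(rv)=1$, such that $\{\psi\ge\delta\}$ is a compact subset of $\{x\in C:|x|<3r\}$.*

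*Proof.* For $\Lambda>0$, put
$$\omega(x)=\Big(1-\frac{v\cdot x}{r}\Big)^2+\Lambda|x-(v\cdot x)v|^2,\qquad\psi=\frac{\sqrt2-\sqrt{1+\omega}}{\sqrt2-1}.$$
Since $\omega$ is the squared norm of an invertible affine map, $\psi$ is smooth, strictly concave and Lipschitz, and it takes the stated values.

We have $\{\psi\ge\delta\}=\{\omega\le\zeta^2\}$ for some $\zeta\in(0,1)$ that depends only on $\delta$. This ellipsoid lies within distance $\Lambda^{-1/2}$ of the segment from $(1-\zeta)rv$ to $(1+\zeta)rv$. The segment is a compact subset of the required open set, so a large $\Lambda$ works. ∎

**Part (ii).** Put $\ell=\lfloor kN/T\rfloor$. We may assume $\ell<n$ and $\delta<1$, since otherwise the bound is trivial.

Let $X$ be the set of $(x_1,\dots,x_n)\in(\mathbb R^T)^n$ for which some $\theta$ has $x_i=q_i(\theta)$ for at least $\ell+1$ indices. By (F2),
$$\dim X\le kN+T(n-\ell-1)<Tn .$$

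Fix a unit vector $e$, and use coordinates $x_i=\rho_i(e+y_i)$ with $\rho_i>0$ and $y_i\perp e$. Let $X_n$ be the set of $(y,\rho_1,\dots,\rho_n)$ that represent points of $X$. For $i=n,\dots,1$, define
$$X_{i-1}=\{w\in(e^\perp)^n\times(0,\infty)^{i-1}:(w,0)\in\overline{X_i}\}.$$
By (1), each $X_i$ has less than full dimension. Hence some product $V=V_1\times\dots\times V_n$ of closed balls of positive radius misses $X_0$.

Suppose compact intervals $I_1,\dots,I_{i-1}\subset(0,\infty)$ have been chosen so that $W=V\times I_1\times\dots\times I_{i-1}$ misses $X_{i-1}$. By compactness, $W\times(0,3r_i)$ misses $X_i$ for some $r_i\in(0,s/N)$. Apply Lemma 3 to the cone $\{\rho(e+y):\rho>0,\ y\in\operatorname{int}V_i\}$, with length $r_i$ and level $\delta/2$. This gives a function $\psi_i$ and a compact set $E_i=\{\psi_i\ge\delta/2\}$. The $\rho$-coordinates of $E_i$ lie in a compact interval $I_i\subset(0,3r_i)$, and the induction continues.

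At the end, $E_1\times\dots\times E_n$ misses $X$. Thus every outcome has $q_i\in E_i$ for at most $\ell$ indices.

Let $S_i(x)=\mathbf 1\cdot x+\epsilon\psi_i(x)$ for $i\le n$, and $S_N(x)=\mathbf 1\cdot x-\epsilon^2|x|^2$. Assumption 1 holds for small $\epsilon$. Giving each $i\le n$ the maximizer of $\psi_i$, with prosumer $N$ balancing the market, is feasible. Hence $G^*\ge n\epsilon-\epsilon^2s^2$. Every feasible outcome has $G\le\epsilon(\ell+n\delta/2)$. The claim follows for small $\epsilon$. ∎

## Appendix B: Proof of Lemma 1

Write $q^\epsilon=q(\theta^\epsilon)$, and suppose that (6) fails along a sequence $\epsilon\to0$.

**The prosumer trades almost nothing.** Along this sequence,
$$h_i(q_i^\epsilon)\le c_i(q_i^\epsilon)\le-\kappa^2|q_i^\epsilon|\le0. \tag{8}$$
The guarantee and (5) give $0<G(q^\epsilon)\le2n\epsilon^2-\kappa^2|q_i^\epsilon|$. Hence
$$q_i^\epsilon/\epsilon\to0. \tag{9}$$

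**Its deviations miss a cone in the limit.** For every $\epsilon\in(0,\kappa)$, let $R^\epsilon$ be the set of trades that prosumer $i$ can obtain by deviating from $\theta^\epsilon$. The set
$$Y=\{(\epsilon,x/\epsilon):0<\epsilon<\kappa,\ x\in R^\epsilon\}$$
is a definable image of a definable subset of $\mathbb R^{1+k_i}$, so $\dim Y\le T$. By (1), the set $R=\lim Y$ has dimension at most $T-1$.

The map $(\rho,y)\mapsto\rho(u_i+y)$ is injective on $(0,\infty)\times u_i^\perp$. The preimage $Z$ of $R$ therefore has dimension at most $T-1$. By (1) again, $\lim Z$ has dimension at most $T-2$, so it is nowhere dense in $u_i^\perp$.

Choose $y_0\in u_i^\perp\setminus\lim Z$ so close to zero that $v=(u_i+y_0)/|u_i+y_0|$ satisfies
$$u_i\cdot v>1-\kappa. \tag{10}$$
A neighborhood of $(0,y_0)$ misses $Z$. Consequently there are an open cone $C\ni v$ and $r\in(0,1)$ such that $\{x\in C:|x|<3r\}$ misses $R$.

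Take $\psi$ from Lemma 3 with $\delta=1/(4K)$, and put $\varphi=\frac34+K\psi$. This function does not depend on $\epsilon$. The set $E=\{\varphi\ge1\}$ is compact and misses $R$, so $\{0\}\times E$ has positive distance from $\overline Y$. Thus, for all small $\epsilon$,
$$\varphi(x/\epsilon)<1\quad\text{for every }x\in R^\epsilon. \tag{11}$$

**A change of utility preserves the equilibrium.** In (4), replace $h_i$ by
$$\hat h_i(x)=c_i(x)\wedge_\epsilon\big(\epsilon^2\varphi(x/\epsilon)\big).$$
This function is concave and $C^2$. Its gradient is a convex combination of $\nabla c_i(x)$ and $\epsilon\nabla\varphi(x/\epsilon)$. Since $\varphi$ is Lipschitz, the gradient has norm at most $2\kappa$ for small $\epsilon$. The new utility therefore belongs to $\mathcal U$.

By (11) and the monotonicity of $\wedge_\epsilon$, we have $\hat h_i\le h_i$ on $R^\epsilon$.

Now let $x\in\{0,q_i^\epsilon\}$, with $\epsilon$ small and in the chosen sequence. By (8) and the definition of $c_i$, we have $c_i(x)\le0$. By (9) and $\varphi(0)=\frac34$, we have $\varphi(x/\epsilon)\ge\frac12$. Then (3) gives
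$$\hat h_i(x)=c_i(x)=h_i(x).$$

So the prosumer's current payoff is unchanged, and none of its deviations has become more valuable. The other prosumers are unaffected. Hence $\theta^\epsilon$ is an equilibrium of the new market, and its gains there satisfy
$$\hat G(q^\epsilon)=G(q^\epsilon)\le2n\epsilon^2. \tag{12}$$

**The new market has much larger gains.** Transfer $x=\epsilon rv$ from prosumer $N$ to prosumer $i$, and let nobody else trade. This is feasible because $|x|<s$. By (10),
$$c_i(\epsilon rv)/\epsilon\ \to\ \kappa r\,(u_i\cdot v-1+\kappa)>0 .$$
For small $\epsilon$, (3) therefore gives $\hat h_i(x)=(K+\frac34)\epsilon^2$. Using $\hat h_i(0)<0$ and (2), we obtain
$$\hat G^*\ge\hat h_i(x)-\hat h_i(0)-B(x)-B(-x)\ge(K-2\gamma)\epsilon^2>\frac{2n\epsilon^2}{\alpha}.$$
Together with (12), this contradicts the guarantee. ∎

## Appendix C: Proof of Lemma 2

Let $\theta$ be the common equilibrium and $q=q(\theta)$. Let $G$ and $G'$ be the gains in the two test markets. Exchange the utilities of prosumer $N$ between these markets, and call the resulting gains $G_1$ and $G_2$.

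Each prosumer's equilibrium condition involves only its own utility, so $\theta$ is an equilibrium of both new markets. Since the same $2N$ utilities appear, (5) and $\epsilon,\epsilon'<\kappa$ give
$$G_1(q)+G_2(q)=G(q)+G'(q)\le4n\kappa^2 .$$

We may assume $p\ne p'$. In each new market, prosumers $1$ and $N$ have shifts that differ by $\pm(p-p')$. Transfer a vector of length $\kappa$ between them in the direction of that difference. This is feasible, and it yields gains of at least
$$\Delta=\kappa|p-p'|-2\kappa^2-2\gamma\kappa^2 .$$
If $\Delta\le0$, the claim follows from (2). Otherwise the guarantee applies to both new markets and gives $2\alpha\Delta\le4n\kappa^2$. Rearranging yields $|p-p'|\le K\kappa$. ∎

## Appendix D: Proof of Theorem 2

Relabel the prosumers so that $N\notin\mathcal L$. Let $\Gamma$ be the set of pairs $(\kappa,\theta)$ such that $\theta$ is an equilibrium of some test market with parameter $\kappa$, and $q_i(\theta)\ne0$ for all $i\in\mathcal L$.

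The utilities (4) form a definable family, so $\Gamma$ is definable. By (F1), we can select definably the shift $\hat p(\kappa,\theta)$ of one such market. Define
$$Y=\Big\{\Big(\kappa,\ \hat p(\kappa,\theta),\ \big(q_i(\theta)/|q_i(\theta)|\big)_{i\in\mathcal L}\Big):(\kappa,\theta)\in\Gamma\Big\}.$$
By (F2), $\dim Y\le1+\sum_ik_i$. By (1), $\dim(\lim Y)\le\sum_ik_i$.

Fix any $p$ with $|p|<\eta/2$ and any unit vectors $u_1,\dots,u_n$. For each allowed $\kappa$, (H) and (F1) provide a definable selection $\theta^\epsilon$ of equilibria. By Lemma 1, for small $\epsilon$ the inequality (6) holds for all $i\in\mathcal L$. Then $(\kappa,\theta^\epsilon)\in\Gamma$, and
$$\left|\frac{q_i(\theta^\epsilon)}{|q_i(\theta^\epsilon)|}-u_i\right|<2\sqrt\kappa\qquad(i\in\mathcal L).$$
Lemma 2 gives $|\hat p(\kappa,\theta^\epsilon)-p|\le K\kappa$. Letting $\kappa\to0$ shows that $(p,(u_i)_{i\in\mathcal L})\in\lim Y$.

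Thus $\lim Y$ contains the product of a $T$-dimensional ball and $|\mathcal L|$ spheres of dimension $T-1$. This proves (7).

If every $k_i\le T-1$, take $|\mathcal L|=N-1$. The left side of (7) is at most $(T-1)N$, while the right side equals $(T-1)N+1$. So (H) cannot hold. Choosing a semialgebraic $S^0$ gives the last assertion for every tame mechanism. ∎

## Appendix E: Proof of Proposition 1

Let $\bar\theta_{-i}$ be the mean of the other bids. Prosumer $i$ can obtain any trade $x$, and then
$$\bar\theta=\bar\theta_{-i}+\frac{x}{bn},\qquad t_i=\bar\theta_{-i}\cdot x+\frac{|x|^2}{2bn}.$$
Its payoff is concave in $x$, with gradient $\nabla S_i(q_i)-\bar\theta$ at its current trade. A feasible profile is therefore an equilibrium exactly when each $q_i$ maximizes $S_i(x)-\bar\theta\cdot x$ on $\mathcal X$, with $\bar\theta$ held fixed.

Summing these conditions shows that every equilibrium is efficient. The bids $\theta_i=\mu+q_i^*/b$ satisfy them, so an equilibrium exists. Payoffs are nonnegative because $x=0$ costs nothing. The deficit equals $\sum_i|q_i|^2/(2bn)$, which tends to zero uniformly because $\mathcal X$ is bounded. ∎
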